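# DENSITY-BASED CLUSTERING IN FOUR DIMENSIONS IS AT LEAST AS HARD AS HOPCROFT'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact DBSCAN with a constant density threshold takes near-linear time in the plane and, by a recent preprint, in three dimensions. From dimension five on, it is at least as hard as Hopcroft's problem of detecting a point–line incidence, which is conjectured to need $n^{4/3-o(1)}$ time.

We settle the remaining dimension relative to this conjecture. We reduce Hopcroft's problem to DBSCAN, bichromatic closest pair and Euclidean minimum spanning tree in $\mathbb R^4$. The reduction is deterministic for inputs of polynomial precision and randomized for real inputs. Under the conjecture, the known exponent $4/3$ is therefore optimal for all three problems.

We also prove two unconditional bounds in restricted models. An algorithm that certifies its clusters in $\mathbb R^4$ by containments and separations of constant-complexity regions needs $\Omega(n^{4/3})$ steps. A pointer-machine index for fixed-radius queries in $\mathbb R^4$ with query overhead $k\le\sqrt n/2$ needs $\Omega(n^2/k^2)$ space.

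Keywords: DBSCAN, Euclidean minimum spanning tree, near neighbors, Hopcroft's problem, lower bounds.

## 1. Introduction

DBSCAN [2] forms clusters by linking dense points that lie within a given radius of each other. Aghamolaei and Ghodsi [1] split it into geometric subproblems and study them in the plane in MapReduce. They name two obstacles to going further: an $\Omega(n^{4/3})$ bound in three dimensions, taken from Gan and Tao [4], and the hardness of indexing near neighbors in high dimensions.

The three-dimensional bound was conditional on a conjecture about unit balls in $\mathbb R^3$, and a recent near-linear algorithm [5] contradicts that conjecture. The argument of [4] for four dimensions rested on the same conjecture. This raises the question of the dimension in which exact clustering first becomes hard. We show that both obstacles are present in dimension four: the first assuming that Hopcroft's problem is hard, and the second on a pointer machine.

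### 1.1. Problem Definition

The *ball graph* of a point set with radius $r$ joins every two points at distance at most $r$. We consider the following problems on $n$ points in $\mathbb R^d$ and call them the *proximity problems*.

- **Bichromatic Near Neighbor (NN):** Given red points, blue points and $r$, decide whether some red–blue pair has distance at most $r$. This is also called unit-spherical emptiness checking.
- **Connected and Biconnected Components:** Output the vertex sets of the connected components, or of the blocks, of the ball graph. A bridge counts as a block.
- **DBSCAN:** A point is a *core point* if at least $f$ other points lie within distance $r$ of it. Output the components of the ball graph of the core points, each with the non-core points within distance $r$ of it. Throughout, $f$ is any fixed constant.
- **Bichromatic Closest Pair (BCP)** and **Euclidean Minimum Spanning Tree (EMST).**

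In $\rho$-*approximate DBSCAN* [4], two core points whose distance lies in $(r,(1+\rho)r]$ may be treated as adjacent or not.

### 1.2. Literature Review

**1.2.1. Algorithms.** Planar DBSCAN takes $O(n\log n)$ time [3]. The preprint [5] gives $O(n\operatorname{polylog}n)$ expected time for EMST in $\mathbb R^3$, and near-linear bounds for NN and DBSCAN. None of our proofs uses it.

In $\mathbb R^4$, Agarwal, Edelsbrunner, Schwarzkopf and Welzl [6] solved BCP and EMST in $O(n^{4/3+\varepsilon})$ expected time in 1991. Chan and Zheng [7] improved this to $O(n^{4/3})$, and the grid reduction of [4] carries that bound to DBSCAN.

Constant-round massively parallel algorithms are known for embedded planar graphs and planar EMST [12]. With large sublinear local memory, they are also known for approximate DBSCAN in fixed dimension [13].

**1.2.2. Reductions.** The closest earlier work is Erickson's [8, 10]. He squares the equation of a line and linearizes the result, which reduces Hopcroft's problem to emptiness problems in $\mathbb R^5$. Gan and Tao [4] deduce from his work that DBSCAN is Hopcroft-hard for $d\ge5$. We start from the same squaring idea. To our knowledge, no such reduction was known for any of the proximity problems in $\mathbb R^4$.

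In superconstant dimension, BCP needs almost quadratic time under the Strong Exponential Time Hypothesis [11]. This gives no bound in a particular fixed dimension.

**1.2.3. Restricted Models.** Erickson proved an $\Omega(n^{4/3})$ bound for Hopcroft's problem for partitioning algorithms [9], and related bounds for halfspace emptiness in $\mathbb R^5$ [10]. Pointer-machine bounds for range reporting go back to Chazelle [14] and to Chazelle and Rosenberg [15].

### 1.3. Hardness of Hopcroft's Problem

*Hopcroft's problem* asks whether one of $n$ given points in the plane lies on one of $n$ given non-vertical lines. It can be solved in $O(n^{4/3})$ time [7]. The exponent is conjectured to be optimal, and we use two forms of this conjecture.

- **Real form.** For no $\alpha<4/3$ can the problem be solved in $O(n^\alpha)$ expected time on a real RAM.
- **Integer form.** There is no $\alpha<4/3$ such that, for every constant $C$, a word RAM solves the problem in $O(n^\alpha)$ expected time on rational inputs with numerators and denominators bounded by $n^C$.

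### 1.4. Contributions

- **Embedding.** Every containment pattern between finitely many points and slabs in the plane is a containment pattern between points and unit balls in $\mathbb R^4$ (Theorem 3.2).
- **Running Time.** For $\alpha\ge1$, an $O(n^\alpha)$ algorithm for any proximity problem in $\mathbb R^4$ gives an $O(n^\alpha)$ expected-time algorithm for Hopcroft's problem. This holds at polynomial precision (Theorem 3.4) and for real inputs (Theorem 3.6). Under the conjecture, the exponent in $\mathbb R^4$ is exactly $4/3$. Combined with [5], four is then the first dimension in which DBSCAN and EMST have no near-linear algorithm. The hard instances have at most two clusters, each of hop diameter at most three.
- **Region-Based Algorithms.** With no conjecture, certifying the clusters by containments and separations of constant-complexity regions takes $\Omega(n^{4/3})$ steps (Theorem 3.7). A step is charged once, however many points it applies to.
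- **Indexes.** With no conjecture, a pointer-machine index that reports fixed-radius neighbors in $\mathbb R^4$ in time $O(k+\text{output size})$ needs $\Omega(n^2/k^2)$ space, for $2\le k\le\sqrt n/2$ (Theorem 3.10).

Corollaries 3.5 and 3.8 give the consequences for MapReduce. Section 3.6 extends the reduction to higher dimensions.

## 2. Preliminaries

**2.1. Models.** Algorithms may be randomized. They must be correct, and running times are expected times. Words have $O(\log n)$ bits. The real RAM has the four arithmetic operations and comparisons.

A MapReduce algorithm runs for $T$ rounds on $M$ machines with $S$ words each. Its total memory is $MS$.

**2.2. Residuals and Slabs.** We write $\ell=(m,c)$ for the line $y=mx+c$. The *residual* of a point $p=(x,y)$ is
$$\delta(p,\ell)=y-mx-c .$$
The *slab* $(\ell,t)$ is the set $\{p:|\delta(p,\ell)|\le t\}$.

Dividing every $x,m$ by $K$ and every $y,c,t$ by $K^2$ divides all residuals by $K^2$ and preserves all containments. So we may assume that these five numbers lie in $[-1,1]$. We call such an input *normalized*.

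**2.3. Semialgebraic Sets.** A set has *complexity at most* $\kappa$ if it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. The coefficients are arbitrary reals. We use two standard facts in fixed dimension [19].

1. A set defined from such sets by a fixed first-order formula has complexity $O_\kappa(1)$.
2. Such a set has $O_\kappa(1)$ connected components, each of complexity $O_\kappa(1)$.

## 3. Lower Bounds for DBSCAN in $\mathbb R^4$

Section 3.1 gives the embedding on which all the results rest. Sections 3.2 and 3.3 contain the reductions, and Sections 3.4 and 3.5 the unconditional bounds.

### 3.1. Slabs as Balls of a Common Radius

We want a squared distance to imitate
$$2\delta^2=2y^2+2c^2+4x\cdot mc-4xy\cdot m-4y\cdot c+2x^2\cdot m^2 .$$
Four of these terms are products of a function of the point and a function of the line. Linearization spends one coordinate on each product and a fifth on the remaining terms.

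We obtain the product $x^2\cdot m^2$ from the curvature of the ball instead. Stretch the coordinates that hold $x$ and $m$ by $1/\varepsilon$, shrink their partners by the same factor, and take the radius to be $1/(2\varepsilon^2)$. To remain at this distance, the two points must move towards each other along the last axis, by about $x^2$ and $m^2$. The square of the total displacement contains $2x^2m^2$.

**Algorithm 1** Embedding Points and Slabs in $\mathbb R^4$

> **Input:** normalized points and slabs, a number $0<\varepsilon\le1$
> **Output:** red points, blue points and a radius $R$
>
> 1. Set $R=1/(2\varepsilon^2)$.
> 2. For each point $p=(x,y)$, create the red point
> $$a(p)=\bigl(x/\varepsilon,\ \ 2\varepsilon xy,\ \ y,\ \ x^2+\varepsilon^2(x^4-y^2)\bigr).$$
> 3. For each slab $(\ell,t)$ with $\ell=(m,c)$, create the blue point
> $$b(\ell,t)=\bigl(-2\varepsilon mc,\ \ m/\varepsilon,\ \ 2c,\ \ R-m^2-\varepsilon^2(m^4+2c^2+2t^2)\bigr).$$

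**Lemma 3.1.** *For normalized $p$ and $(\ell,t)$,*
$$|a(p)-b(\ell,t)|^2-R^2=2\bigl(\delta(p,\ell)^2-t^2\bigr)+E,\qquad |E|\le68\varepsilon^2 .$$

*Proof.* Put $s=x^2+m^2$ and $w=x^4-y^2+m^4+2c^2+2t^2$. Then $b_4-a_4=R-s-\varepsilon^2w$. Since $2R=1/\varepsilon^2$,
$$\begin{aligned}
(a_1-b_1)^2&=x^2/\varepsilon^2+4xmc+4\varepsilon^2m^2c^2,\\
(a_2-b_2)^2&=m^2/\varepsilon^2-4xym+4\varepsilon^2x^2y^2,\\
(a_3-b_3)^2&=y^2-4yc+4c^2,\\
(a_4-b_4)^2&=R^2-s/\varepsilon^2+(s^2-w)+2\varepsilon^2sw+\varepsilon^4w^2 .
\end{aligned}$$
The terms in $1/\varepsilon^2$ cancel, and $s^2-w=2x^2m^2+y^2-2c^2-2t^2$. Adding the four lines gives the stated identity with
$$E=\varepsilon^2(4m^2c^2+4x^2y^2+2sw)+\varepsilon^4w^2 .$$
As $0\le s\le2$ and $|w|\le6$, we have $|E|\le(8+24+36)\varepsilon^2$. □

**Theorem 3.2.** *For any finite sets of points and closed slabs in the plane, there are points and unit balls in $\mathbb R^4$ with the same containment relation.*

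*Proof.* Rotate the plane so that no slab is vertical. Widen each slab slightly, so that it contains the same input points and has none on its boundary. After normalizing, the finitely many values $\delta^2-t^2$ are all nonzero. For small enough $\varepsilon$, Lemma 3.1 shows that $|a-b|^2-R^2$ has the sign of $\delta^2-t^2$. Finally, scale by $1/R$. □

For the reductions we give all slabs the same width. For normalized points $P$, lines $H$ and $0<t\le1$, let $I(P,H,t)$ be the output of Algorithm 1 on $P$ and the slabs $(\ell,t)$, $\ell\in H$, with $\varepsilon=t/20$.

**Lemma 3.3.** *The instance $I(P,H,t)$ has the following properties.*

1. *If $|\delta(p,\ell)|\le0.9t$, then $|a(p)-b(\ell,t)|<R$.*
2. *If $|\delta(p,\ell)|\ge1.1t$, then $|a(p)-b(\ell,t)|>R$.*
3. *Two points of the same color are at distance less than $R/3$.*
4. *The answer to NN with radius $R$ can be obtained in linear time from a solution of any proximity problem on this instance.*

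*Proof.* Here $|E|\le0.17t^2$. The main term in Lemma 3.1 is at most $-0.38t^2$ in case (1) and at least $0.42t^2$ in case (2).

Within one color, one coordinate varies by at most $2/\varepsilon$ and the other three by at most $6$ in total. Since $\varepsilon\le1/20$, the diameter is at most $3/\varepsilon$, while $R\ge10/\varepsilon$. This proves (3).

For (4), note that both maps are injective. If one color has at most $f$ points, check all pairs. Otherwise each color is a clique of core points by (3). A red–blue pair within distance $R$ then exists exactly when there is one connected component, equivalently one DBSCAN cluster, equivalently a block containing both colors. Finally, every EMST contains a shortest edge across the red–blue cut, and that edge is a bichromatic closest pair. □

### 3.2. Inputs of Polynomial Precision

For rational inputs, a nonzero residual cannot be very small. A single thin slab around each line therefore decides the problem, and the gap survives rounding.

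**Theorem 3.4.** *Consider an instance of Hopcroft's problem of size $n$ whose numerators and denominators are bounded by an integer $U=n^{O(1)}$, $U\ge2$. In deterministic $O(n)$ time it reduces to one instance of any chosen proximity problem in $\mathbb R^4$, with $2n$ points and integer coordinates of magnitude $O(U^{36})$. The same holds for $\rho$-approximate DBSCAN with some $\rho=\Theta(U^{-36})$.*

*Proof.* Normalize with $K=U$. A nonzero residual had absolute value at least $U^{-4}$, so it now has absolute value at least $U^{-6}$. Take $t=U^{-6}/2$ and build $I(P,H,t)$, in which $R=200/t^2$.

By Lemma 3.1, $|a-b|^2-R^2$ is at most $-t^2$ for an incident pair and at least $t^2$ for any other pair. It is always at most $19$, so $|a-b|\le2R$. Put $g=t^2/(3R)$. Incident pairs are then at distance at most $R-g$, and the other red–blue pairs are at distance at least $R+g$.

Round each coordinate to the nearest multiple of $g/8$. Distances change by at most $g/4$. Distinct points stay distinct, and each color remains a clique. Thus the proof of Lemma 3.3(4) still applies, and no distance lies in $[R,R+g/2]$. In particular, approximate DBSCAN with $\rho=g/(2R)$ must return the exact clusters.

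Multiplying by $8/g$ gives integer coordinates of magnitude $O(R/g)=O(t^{-6})=O(U^{36})$. Each point requires $O(1)$ operations on numbers with $O(\log U)$ bits. □

Under the integer form of the conjecture, it follows that even approximate DBSCAN in $\mathbb R^4$ cannot be solved in time $n^\alpha(1/\rho)^{o(1)}$ with $\alpha<4/3$.

**Corollary 3.5.** *Assume the integer form of the conjecture. Fix $0<\eta<1$ and $\beta\ge1$ with $\eta(\beta-1)<1/3$. No MapReduce algorithm solves a proximity problem in $\mathbb R^4$, for all polynomial coordinate ranges, with $T=n^{o(1)}$ rounds, local memory $S=n^\eta$, total memory $n^{1+o(1)}$, and time $O(S^\beta)$ per machine per round.*

*Proof.* A sequential simulation takes $O(TMS^\beta)=n^{1+\eta(\beta-1)+o(1)}$ time. Apply Theorem 3.4. □

### 3.3. Real Inputs

For real inputs, a suitable width depends on the smallest nonzero residual, which we do not know. We search for it by adapting Chan's randomized optimization technique [18]. His technique assumes an exact decision procedure, whereas ours gives no guarantee between $0.9t$ and $1.1t$. We show that this at most doubles the usual bound on the number of recursive calls. The reduction uses no infinitesimals, so it places no restriction on the algorithm being called.

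The procedure below has a global variable $\sigma$, initially $1$. The whole computation stops and reports an incidence as soon as $\sigma=0$. If the top-level call returns with $\sigma>0$, it reports that there is none.

**Algorithm 2** Search$(P,H)$

> **Input:** normalized points $P$ and lines $H$
>
> 1. If $|P|\le32$ or $|H|\le32$, replace $\sigma$ by the minimum of $\sigma$ and all values $|\delta(p,\ell)|$, and return.
> 2. Split $P$ and $H$ evenly into $32$ parts each.
> 3. **For** each pair of parts $(P',H')$, in uniformly random order, **do**
>    - (a) Solve NN on $I(P',H',\sigma/2)$. If the answer is no, go to the next pair.
>    - (b) Find $p\in P'$ and $\ell\in H'$ whose images in this instance are within distance $R$.
>    - (c) Set $\sigma=|\delta(p,\ell)|$ and call Search$(P',H')$.

**Theorem 3.6.** *Let $\alpha\ge1$. If some proximity problem in $\mathbb R^4$ can be solved in $O(n^\alpha)$ expected time on a real RAM, then so can Hopcroft's problem.*

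*Proof.* Let $\nu(P,H)$ be the minimum of $|\delta|$ over $P\times H$. Lemma 3.3 with $t=\sigma/2$ gives two facts:

- if Step 3(a) answers no, then $\nu(P',H')>0.45\sigma$;
- the pair found in Step 3(b) has $|\delta|<0.55\sigma$.

In particular, $\sigma$ never increases. By induction on the recursion, once a subproblem $(P',H')$ has been skipped or searched,
$$\sigma\le\nu(P',H')/0.45. \tag{1}$$
So an incidence forces $\sigma=0$. Conversely, $\sigma$ becomes zero only when a pair with residual zero is found. The algorithm is therefore correct.

Fix one execution of the loop. Call a subproblem a *record* if its value of $\nu$ is smaller than that of every earlier subproblem in the loop. The first subproblem is a record, and the $j$-th is a record with probability at most $1/j$. The expected number of records is at most $1+\ln1024<8$.

We claim that after a record, at most one non-record is searched before the next record. Let $\nu_0$ be the value of the latest record. By (1), $\sigma\le\nu_0/0.45$. Searching a non-record reduces $\sigma$ below $(0.55/0.45)\nu_0<1.23\nu_0$. Searching a second one would require it to contain a pair with
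$$|\delta|<0.55\cdot1.23\,\nu_0<\nu_0,$$
which would make it a record. This proves the claim. Hence the loop makes at most $16$ recursive calls in expectation.

By Lemma 3.3(4), Step 3(a) takes $O(n^\alpha)$ time. For Step 3(b), keep $t$ fixed, halve both sets, test the four combinations, and continue in one that answers yes. The costs form a geometric series with sum $O(n^\alpha)$.

Let $W(n)$ be the largest expected time of a call with $|P|,|H|\le n$, over all inputs and all values of $\sigma$. Conditioned on the past, each recursive call has expected cost at most $W(\lceil n/32\rceil)$. Therefore
$$W(n)\le16\,W(\lceil n/32\rceil)+O(n^\alpha),$$
which gives $W(n)=O(n^\alpha)$. □

### 3.4. An Unconditional Bound for Region-Based Algorithms

Many clustering algorithms enclose points in regions and discard a pair of regions when they are far apart. We count only the geometric facts that such an algorithm establishes.

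A *region* is a subset of $\mathbb R^4$ of complexity at most $\kappa$, where the constant $\kappa$ is large enough to allow single points. Regions $X$ and $Y$ are *far* if $|u-v|>r$ for all $u\in X$ and $v\in Y$. A *fact* is a true statement of the form "$X\subseteq X'$" or "$X$ and $Y$ are far."

A *separation proof* is a set of facts that contains, for every red point $a$ and blue point $b$, chains
$$\{a\}=X_0\subseteq\dots\subseteq X_i,\qquad \{b\}=Y_0\subseteq\dots\subseteq Y_j,$$
together with the fact that $X_i$ and $Y_j$ are far.

Searches with grids, $k$-d trees, R-trees and ball trees, including dual-tree searches, produce such a proof when they conclude that two cliques are different clusters. Erickson's partitioning model [9] charges every point and line for the regions it passes through. Here a fact costs one unit and can be shared by any number of pairs.

The hard instance is the standard incidence grid [20], with its lines moved slightly off the points as in [9]. Each former incidence gives a growing chain of planar sets. The chain starts at the point and eventually contains a long piece of the line. We charge the incidence to the first step at which the set spreads noticeably along the line, and show that each step is charged $O_\kappa(1)$ times.

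**Theorem 3.7.** *For every $n=3N^3$ there are $n$ red and blue points in $\mathbb R^4$, with integer coordinates of magnitude $n^{O(1)}$, and a radius $r$, such that the ball graph consists of a red clique and a blue clique and every separation proof has $\Omega_\kappa(n^{4/3})$ facts.*

*Proof.* **The instance.** Take the points and lines
$$p=\Bigl(\frac{i}{2N},\frac{j}{4N^2}\Bigr),\quad 1\le i\le N,\ 1\le j\le2N^2,$$
$$\ell=\Bigl(\frac{i'}{2N},\frac{j'}{4N^2}\Bigr),\quad 1\le i'\le N,\ 1\le j'\le N^2 .$$
Each line contains $N$ of the points, so there are $N^4$ incidences.

Put $\theta=1/(100N^6)$. For $\ell=(m,c)$, let $\ell^-=(m,c-\theta)$. Our instance is $I(P,H^-,\theta/2)$ with $r=R$, where $H^-$ is the set of lowered lines.

The original residuals are multiples of $1/(4N^2)$, so $|\delta(p,\ell^-)|\ge\theta$ for all pairs. By Lemma 3.3, the ball graph consists of two cliques. All coordinates have a common denominator of size $n^{O(1)}$. Scaling by it makes them integers and does not affect separation proofs, so we work with the unscaled instance.

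Consider a separation proof with $F$ facts. We may assume $F<N^4$.

**Chains of planar sets.** For a region $Y$, define
$$Y^*=\{u:|u-v|>R\text{ for all }v\in Y\}.$$
This set has complexity $O_\kappa(1)$. A fact $X\subseteq X'$ gives the two inclusions $X\subseteq X'$ and $X'^*\subseteq X^*$. A fact that $X$ and $Y$ are far gives $X\subseteq Y^*$ and $Y\subseteq X^*$. We obtain at most $2F$ inclusions in total.

Fix an incidence of $p=(x,y)$ and $\ell=(m,c)$, and let $b=b(\ell^-,\theta/2)$. Choosing chains without repetitions, we get a sequence of these inclusions
$$\{a(p)\}=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_q=\{b\}^*,\qquad q\le2F+1\le3N^4 .$$
In particular,
$$q\theta<\frac1{8N^2}. \tag{2}$$

Regard $a$ as an injective polynomial map on the whole square $Q=[-1,1]^2$. Let $K_i$ be the connected component of $Q\cap a^{-1}(Z_i)$ that contains $p$. Then $\{p\}=K_0\subseteq\dots\subseteq K_q$. Each of these preimages has $O_\kappa(1)$ components, each of complexity $O_\kappa(1)$.

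The estimates in Lemma 3.3(1) and (2) hold for every point of $Q$. They show that $Q\cap a^{-1}(Z_q)$ avoids $\ell^-$ and contains $\ell\cap Q$. Since $K_q$ is connected and contains $p$, it lies above $\ell^-$. It also contains the segment $\ell\cap Q$, and hence the point $(1,m+c)$.

**Support functions.** Define
$$g_i(\mu)=\inf\{y'-\mu x':(x',y')\in K_i\}.$$
These functions are pointwise non-increasing in $i$. Since $K_i$ contains $p$ and lies above $\ell^-$,
$$c-\theta\le g_i(m)\le c\qquad\text{for all }i. \tag{3}$$
Let $m^+=m+1/(4N)$. Then
$$g_0(m^+)=c-\frac{x}{4N},\qquad g_q(m^+)\le c-\frac1{4N}.$$
As $x\le1/2$, the total drop at $m^+$ is at least $1/(8N)$, which exceeds $q\theta$. So there is a first index $i$ with
$$g_i(m^+)-g_{i+1}(m^+)>\theta .$$
Because it is the first,
$$0\le c-\frac{x}{4N}-g_i(m^+)\le q\theta . \tag{4}$$
Charge the incidence to the pair consisting of the inclusion $Z_i\subseteq Z_{i+1}$ and the component $K_i$. There are $O_\kappa(F)$ such pairs.

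**Counting the charges.** Fix one pair. It determines $K_{i+1}$, and therefore the functions $g_i$ and $h=g_i-g_{i+1}$. By (3), every incidence charged to it satisfies
$$h(m)\le\theta<h(m^+).$$
So $[m,m^+]$ contains a boundary point of $\{\mu:h(\mu)>\theta\}$. By Section 2.3, this set is a union of $O_\kappa(1)$ intervals. The intervals $[m,m^+]$ for different grid slopes are disjoint, so only $O_\kappa(1)$ slopes occur.

Given $m$, inequality (3) determines $c$, since intercepts are spaced $1/(4N^2)>\theta$ apart. Then (2) and (4) determine $x$, since the values $x/(4N)$ are spaced $1/(8N^2)$ apart. The triple $(m,c,x)$ determines the incidence.

Each pair is thus charged $O_\kappa(1)$ times, and $N^4=O_\kappa(F)$. □

**Corollary 3.8.** *Suppose a MapReduce algorithm produces a separation proof whenever its input in $\mathbb R^4$ consists of two non-adjacent cliques. Suppose also that each machine holds $O(S)$ regions in a round, and that each fact is established by a machine holding both of its regions. Then $T\cdot MS=\Omega(n^{4/3}/S)$, whatever the local running time.*

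*Proof.* The algorithm establishes $O(TMS^2)$ facts. Apply Theorem 3.7. □

For $S=n^\eta$ with $\eta<1/3$, such an algorithm cannot have both near-linear total memory and polylogarithmically many rounds.

### 3.5. Indexes for Fixed-Radius Near Neighbors

The original DBSCAN algorithm asks an index for all points within distance $r$ of a query point.

A *pointer-machine index* is a rooted directed graph of out-degree at most two, in which each node stores at most one input point. A query explores the graph from the root and must visit a node storing each point it reports. Space is the number of nodes, and query time is the number of visited nodes.

The next lemma is Chazelle's argument [14]. We include its short proof.

**Lemma 3.9.** *Suppose that each of $J$ queries reports exactly $k\ge2$ points and visits at most $\beta k$ nodes, and that any two answers share at most one point. Then the index has $\Omega_\beta(Jk)$ nodes.*

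*Proof.* In the exploration tree of a query, mark one node for each reported point, and list the marked nodes in depth-first order. The tree distances between consecutive marked nodes sum to at most $2\beta k$. So at least $(k-1)/2$ consecutive pairs are at distance at most $8\beta$.

Charge each such pair of points to the lowest common ancestor of its two nodes. A node reaches $O_\beta(1)$ nodes within $8\beta$ steps, so it is charged by $O_\beta(1)$ distinct pairs. No pair of points arises from two queries. □

**Theorem 3.10.** *Let $2\le k\le\sqrt n/2$ be an integer. There are $n$ points in $\mathbb R^4$ for which every pointer-machine index that answers unit-ball reporting queries in time $O(k+\text{output size})$ uses $\Omega(n^2/k^2)$ space.*

*Proof.* Let $h=\lfloor n/(2k^2)\rfloor$. Take the grid $\{1,\dots,k\}\times\{1,\dots,2hk\}$, which has at most $n$ points. Take also the $h^2k$ lines $(m,c)$ with integers $1\le m\le h$ and $1\le c\le hk$. Each line contains exactly $k$ grid points, and two lines share at most one.

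Apply Theorem 3.2, regarding the lines as slabs of width zero, and add distant points until there are $n$. Lemma 3.9 gives $\Omega(h^2k^2)=\Omega(n^2/k^2)$ nodes. □

Both ends of this trade-off are nearly attained by lifting balls to halfspaces in $\mathbb R^5$. Near-linear space allows overhead $\sqrt n\operatorname{polylog}n$ [16], and space $O(n^{2+\varepsilon})$ allows overhead $O(\log n)$ [17].

### 3.6. Higher Dimensions

Hopcroft's problem in $\mathbb R^k$ concerns points and non-vertical hyperplanes, and it can be solved in $O(n^{2k/(k+1)})$ time [7]. Squaring and linearizing leads to dimension $k(k+3)/2$. Our construction saves one dimension for every $k$.

**Theorem 3.11.** *Fix $k\ge2$ and $\alpha\ge1$, and let $d=k(k+3)/2-1$. An $O(n^\alpha)$ algorithm for a proximity problem in $\mathbb R^d$ gives an $O(n^\alpha)$ expected-time algorithm for Hopcroft's problem in $\mathbb R^k$. This holds both for real inputs and at polynomial precision.*

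*Proof.* Now $x,m\in[-1,1]^{k-1}$ and $\delta=y-\langle m,x\rangle-c$. The mixed terms of $\delta^2$ are multiples of
$$y\cdot c,\qquad x_i\cdot m_ic,\qquad x_iy\cdot m_i,\qquad x_ix_j\cdot m_im_j\quad(i\le j).$$
There are $1+2(k-1)+k(k-1)/2=d$ of them. Setting aside $x_1^2m_1^2$, we can write
$$2\delta^2=2y^2+2c^2+2u_1^2v_2^2-2\sum_{i=1}^{d-1}u_iv_i .$$
Here each $u_i$ is an integer multiple of a monomial in $(x,y)$, each $v_i$ is an integer multiple of a monomial in $(m,c)$, and
$$u_1=x_1,\qquad v_1=-2m_1c,\qquad u_2=2x_1y,\qquad v_2=m_1 .$$
With $R=1/(2\varepsilon^2)$, use the points
$$a=\Bigl(u_1/\varepsilon,\ \varepsilon u_2,\ u_3,\dots,u_{d-1},\ u_1^2+\varepsilon^2\bigl(u_1^4+\textstyle\sum_{i\ge3}u_i^2-2y^2\bigr)\Bigr),$$
$$b=\Bigl(\varepsilon v_1,\ v_2/\varepsilon,\ v_3,\dots,v_{d-1},\ R-v_2^2-\varepsilon^2\bigl(v_2^4+\textstyle\sum_{i\ge3}v_i^2-2c^2+2t^2\bigr)\Bigr).$$
Expanding as in Lemma 3.1 gives
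$$|a-b|^2-R^2=2(\delta^2-t^2)+O_k(\varepsilon^2),$$
and each color has diameter $O_k(1/\varepsilon)$. Hence Lemma 3.3 holds with $\varepsilon=t/C_k$ for a large enough integer $C_k$.

The proof of Theorem 3.6 now applies unchanged. The proof of Theorem 3.4 applies with coordinates of magnitude $U^{O(k)}$, since a nonzero normalized residual has absolute value at least $U^{-2k-2}$. □

## 4. Conclusions and Open Problems

Unit balls in $\mathbb R^4$ can reproduce any finite system of planar points and slabs. If Hopcroft's problem needs $n^{4/3-o(1)}$ time, then the exponent $4/3$ obtained in 1991 for four-dimensional spanning trees and closest pairs is optimal, and it is also the exponent of exact DBSCAN. Constant $f$ and constant cluster diameter, two of the assumptions made in [1], do not remove this obstacle.

Our bounds for general algorithms are conditional. The unconditional ones apply only to separation proofs and pointer machines. We have not proved a converse reduction, so it remains open whether a polynomially faster algorithm for Hopcroft's problem would speed up EMST in $\mathbb R^4$. We also did not optimize the precision in Theorem 3.4, and we do not determine the best dependence on $\rho$ for approximate DBSCAN in four dimensions.
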